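\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb,times}
\usepackage{tikz}
\usetikzlibrary{automata,positioning}
\newtheorem{prob}{Problem}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\pick}{\mathit{pick}}
\newcommand{\Lose}{\mathit{Lose}}
\newcommand{\win}[2]{\langle #1,#2\rangle}
\newcommand{\pull}{\textsf{pull}}
\newcommand{\push}{\textsf{push}}

\title{Self-Triggered Prediction in Timed Systems:\\
A Sharp Decidability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
A fault predictor must leave some minimum delay $\alpha$ between two
readings of its event log, but it need not read the log periodically.
We study predictors for partially observable timed automata that choose
each reading time from what they have seen. Time is dense, time-stamps
are exact, and unobservable transitions may reset clocks. We prove that:
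1)~the existence of such a predictor with anticipation $\Delta$ is
co-r.e.-complete;
2)~if the delay may be lowered to $\beta\le\alpha$ and the anticipation
to $\Delta-\eta$, the relaxed problem can be solved in PSPACE when
$2\beta\le\alpha+\eta$, and by no algorithm otherwise; thus, with no loss
of anticipation, doubling the speed of the platform is enough and no
smaller speed-up is;
3)~on the solvable side, the relaxed predictor is an explicit rule with
two choices;
4)~the finite positive optimal anticipation delays are exactly the
positive upper semicomputable reals.
\end{abstract}

\section{Introduction}

A predictor watches a partially observable system and raises an alarm
when a fault has become unavoidable. Its quality is measured by its
\emph{anticipation}, the time it guarantees between the alarm and the
fault. F.~Cassez and A.~Grastien~\cite{CG13} showed how to compute the
best anticipation for a timed automaton (TA) that is watched
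continuously. They also pointed out that a real platform imposes a
sampling rate, or at least a minimum delay between observations, and they
treated the first of these two constraints. This paper is about the second.

\smallskip\noindent{\it The Self-Triggered Predictability Problem.}
Observable events are written, with their time-stamps, to a log. The
predictor wakes up, reads the log, and either raises the alarm or sets a
timer and goes back to sleep. The only constraint is that it sleeps for
at least $\alpha$ time units. When should it wake up?

\begin{figure}[h]
\centering
\begin{tikzpicture}[thick,auto,on grid,node distance=1.3cm and 2.5cm,
  initial text={},every state/.style={minimum size=.6cm}]
\small
\node[state,initial,label=below:{$[x\le2]$}] (q0) {$l_0$};
\node[state,right=of q0,label=below:{$[x\le2]$}] (q1) {$l_1$};
\node[state,right=of q1,label=below:{$[x\le4]$}] (q2) {$l_2$};
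\node[state,right=of q2] (qf) {$l_f$};
\node[state,above=of q1,label=left:{$[x\le1]$}] (q3) {$l_3$};
\path[->] (q0) edge node {$a$, $x{:=}0$} (q1)
 (q1) edge node {$x{=}2$, $b$, $x{:=}0$} (q2)
 (q2) edge node {$x{=}4$, $f$} (qf)
 (q1) edge node {$x{=}2$, $c$, $x{:=}0$} (q3)
 (q3) edge[loop right] node {$x{=}1$, $c$, $x{:=}0$} (q3);
\end{tikzpicture}
\caption{A TA with observable events $a,b,c$ and fault $f$.}
\label{fig-ex}
\end{figure}

The choice matters. Take the TA of Fig.~\ref{fig-ex} and $\alpha=1$.
The event $b$ announces $f$ four time units in advance, and it may occur
anywhere in $[2,4]$. If the wake-ups are fixed beforehand, periodically
or not, $b$ can stay unread for a full time unit, so the anticipation is
at most $3$. A \emph{self-triggered} predictor does better. It polls once
per time unit until it finds $a$, with time-stamp $t$ say, and then sleeps
until just after $t+2$. This achieves every anticipation below $4$.

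In general, self-triggering can gain at most $\alpha$ over periodic
sampling. The predictor has no effect on the system, and it loses no
information by sleeping. One might therefore expect a small variation on
the problem of~\cite{CG13}. However, waking up now forbids waking up
shortly afterwards, and this effect can propagate for an arbitrarily long
time.

\smallskip\noindent{\it Related Work.}
Predictability is due to S.~Genc and S.~Lafortune~\cite{GL09}. The
closest work to ours is~\cite{CG13}, which proves it PSPACE-complete for
TA by adapting the twin plant of fault diagnosis~\cite{Tri02}, and extends
the algorithm to a given sampling rate. Dynamic observers~\cite{Cas10}
choose which events to observe, whereas we choose when to read them.
Self-triggering is a standard idea in control~\cite{HJT12}.
C.~Wang et al.~\cite{WYZLY23} use it to monitor bounded-time properties
of discrete-time systems, greedily taking the longest harmless sleep.

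Timed control under partial observation is undecidable~\cite{BDMP03}, as
are timed games with nondeterministic winning
conditions~\cite{DM02,CLP20} and control for opacity with buffered
observations~\cite{ADL26}. We borrow from this literature the scheme in
which one player writes a computation and the other profits from an error
in it. In those problems the controller has moves that the plant or the
specification responds to, while our predictor can only sleep. Comparing
a faster algorithm with a slower optimal one is the idea of resource
augmentation in scheduling~\cite{KP00}. We know of no earlier study of
self-triggered prediction for TA.

\smallskip\noindent{\it Our Contribution.}
The exact problem turns out to be undecidable, and we determine precisely
how much must be given up to solve it. Let $0<\beta\le\alpha$ and
$\eta\ge0$ be rational. We ask for an algorithm that either certifies that
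no predictor has delay $\alpha$ and anticipation $\Delta$, or certifies
that some predictor has delay $\beta$ and anticipation $\Delta-\eta$.
For TA with rational constants, such an algorithm exists if and only if
\[ 2\beta\le\alpha+\eta . \]
When this holds, polynomial space suffices and the predictor is explicit
(Theorems~\ref{thm-upper} and~\ref{thm-lower}). We also show that the
optimal anticipation can be any positive upper semicomputable real, for
instance $1-\Omega$ where $\Omega$ is Chaitin's constant
(Theorem~\ref{thm-reals}). The lower bounds use unobservable transitions
that reset clocks, which the model of~\cite{CG13} allows.

\smallskip\noindent{\it Organization of the Paper.}
Section~\ref{sec-prelim} fixes notation and Section~\ref{sec-prob}
defines the problems. Sections~\ref{sec-upper} and~\ref{sec-lower} treat
the two sides of the threshold. Section~\ref{sec-reals} describes the
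optimal anticipation delays. Two lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec-prelim}

\subsection{Timed Automata and Logs}
We use timed automata~\cite{AD94} as in~\cite{CG13}. Guards compare clocks
with constants, invariants are upper bounds, and the time spent in a
location is bounded. Constants are rational and written in binary;
multiplying all times by a common denominator makes them integers. Some
events are observable, and one event $f$ is the fault.

A \emph{faulty run} $\rho$ is a finite run from the initial state that
ends with its first $f$. The time of this $f$ is $T(\rho)$. A
\emph{non-faulty run} is an infinite time-divergent run from the initial
state with no $f$.

A \emph{log} $u$ consists of a duration $|u|\ge0$ and a finite sequence of
observable events with non-decreasing time-stamps in $[0,|u|)$. We write
$\rho|_t$ for the log of duration $t$ that records the observable events
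of $\rho$ strictly before $t$, and define $v|_t$ likewise for a log $v$.
We say that $v$ \emph{extends} $u$, written $u\sqsubseteq v$, if
$|u|\le|v|$ and $v|_{|u|}=u$. The log of duration $0$ is $u_0$.

A log is \emph{safe} if it is a log of some non-faulty run. Prefixes of
safe logs are safe. A faulty run $\rho$ \emph{passes through} $u$ if
$T(\rho)\ge|u|$ and $\rho|_{|u|}=u$. The \emph{horizon} of $u$ is
\[ h(u)=\inf\{T(\rho)\mid \rho\text{ is faulty and passes through }u\}, \]
with $\inf\varnothing=\infty$. If $u\sqsubseteq v$ then $h(u)\le h(v)$.

We use three classical facts. Location reachability for TA is
PSPACE-complete, and the existence of a time-divergent B\"uchi-accepting
run is decidable in PSPACE~\cite{AD94}. The infimum of the times at which
a location can be reached is computable~\cite{CY92}. Counter machines
semi-decide every recursively enumerable (r.e.) set, and their halting
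problem is r.e.-complete~\cite{Min67}.

\subsection{Phases and Warps}\label{sec-phase}
The \emph{phase} of a time is its fractional part. A clock that is
silently reset whenever it reaches $1$ stores a phase indefinitely. Keep
one such clock for the phase $0$, and remember which clocks have been
reset in the current time unit. A TA can then store finitely many phases,
compare the current phase with them, and act at a stored phase. This is a
standard device (see~\cite{BPDG98,FHL16}).

A \emph{warp}, or timed automorphism~\cite{BL12}, is an increasing
bijection $\theta$ of $\mathbb R$ with $\theta(0)=0$ and
$\theta(t+1)=\theta(t)+1$. It preserves every comparison between a
difference of two times and an integer. Hence, for a TA with integer
constants, warps map runs to runs, preserve safety, and satisfy
$h(\theta u)=\theta(h(u))$.

Let $K(u)$ be the set of integer translates of $0$, of $|u|$ and of the
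time-stamps of $u$. The \emph{cells} of $u$ are the points of $K(u)$ and
the open intervals between consecutive points. A time can be moved to any
other time in its cell by a warp that fixes $K(u)$ pointwise.

\begin{lemma}\label{lem-cell}
Assume integer constants. If $h(u)$ is finite then $h(u)\in K(u)$.
Moreover, $h(u)\le t$ iff some faulty run $\rho$ through $u$ satisfies
$(t,T(\rho)]\cap K(u)=\varnothing$.
\end{lemma}
\begin{proof}
Applying warps that fix $K(u)$ shows that the fault times of the runs
through $u$ form a union of cells. Its infimum is thus in $K(u)$. The
infimum is at most $t$ iff the union contains a time smaller than the
first point of $K(u)$ strictly after $t$. \qed
\end{proof}

\section{Self-Triggered Predictability Problems}\label{sec-prob}

\subsection{Self-Triggered Predictors}
For $\alpha>0$, an \emph{$\alpha$-scheduler} is a time $r_0\ge0$ together
with a mapping $\nxt$ from logs to times such that
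$\nxt(u)\ge|u|+\alpha$. Its \emph{wake-ups} along a run or log $\rho$ are
$r_0$ and $r_{i+1}=\nxt(\rho|_{r_i})$, as long as $\rho|_{r_i}$ is defined.
It \emph{reads} $u$ if $|u|$ is one of its wake-ups along $u$. No further
memory is needed, since the log determines all earlier wake-ups. An alarm
is justified exactly when the log is not safe, so a predictor is
determined by its scheduler.

\begin{definition}[Self-Triggered $\Delta$-Predictor]
Let $\Delta\ge0$. A scheduler is a \emph{$\Delta$-predictor} for $A$ if,
along every faulty run $\rho$, it has a wake-up $r\le T(\rho)-\Delta$ such
that $\rho|_r$ is not safe. We write $A\in\ST(\alpha,\Delta)$ if some
$\alpha$-scheduler is a $\Delta$-predictor for $A$.
\end{definition}

The class $\ST(\alpha,\Delta)$ grows when $\alpha$ or $\Delta$ decreases.
For $\Delta\le h(u_0)$, the $\Delta$-predictability of~\cite{CG13}, in its
time-divergent version, says that $\rho|_{T(\rho)-\Delta}$ is never safe.
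It is necessary for $A\in\ST(\alpha,\Delta)$. If $\Delta\ge\alpha$, it is
sufficient for $A\in\ST(\alpha,\Delta-\alpha)$, by periodic sampling.

\subsection{The Exact and the Relaxed Problem}
\begin{prob}[Self-Triggered Predictability]\label{prob-exact}\mbox{}\\
\textsc{Input:} A TA $A$ and rationals $\alpha>0$ and $\Delta\ge0$.\\
\textsc{Problem:} Is $A\in\ST(\alpha,\Delta)$?
\end{prob}
The second problem has rational parameters $0<\beta\le\alpha$ and
$\eta\ge0$.
\begin{prob}[$(\alpha,\beta,\eta)$-Relaxed Predictability]\label{prob-gap}\mbox{}\\
\textsc{Input:} A TA $A$ and a rational $\Delta\ge\eta$.\\
\textsc{Problem:} Answer ``yes'' if $A\in\ST(\alpha,\Delta)$ and ``no'' if
$A\notin\ST(\beta,\Delta-\eta)$. In the remaining case both answers are
correct.
\end{prob}

\begin{proposition}
Problem~\ref{prob-gap} is PSPACE-hard for all values of the parameters.
\end{proposition}
\begin{proof}
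The reduction of~\cite[Theorem~1]{CG13} applies. Given a TA without $f$
and a location $l$, add an $f$-transition and an unobservable transition
from $l$ to a new location that loops once per time unit. If $l$ is
unreachable, there is no faulty run and every scheduler is a predictor.
Otherwise some faulty run has a safe log at its fault time, and no
scheduler is a predictor. \qed
\end{proof}

\subsection{Necessary and Sufficient Condition on a Scheduler}
Given $\Delta$, the \emph{deadline} of a log $u$ is $d(u)=h(u)-\Delta$.

\begin{lemma}\label{lem-nsc}
A scheduler is a $\Delta$-predictor iff $r_0\le d(u_0)$ and
$\nxt(u)\le d(u)$ for every safe log $u$ that it reads.
\end{lemma}
\begin{proof}
{\it Only If.} Suppose that it reads a safe $u$ with $\nxt(u)>d(u)$. Some
faulty run $\rho$ through $u$ has $T(\rho)-\Delta<\nxt(u)$. Along $\rho$,
the wake-ups up to $|u|$ see safe logs and the later ones are too late.
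If $r_0>d(u_0)$, all wake-ups are too late for some faulty run.

\noindent{\it If.} Let $\rho$ be faulty. Then $r_0\le T(\rho)-\Delta$. If
$r_i\le T(\rho)-\Delta$ and $\rho|_{r_i}$ is safe, then
$r_{i+1}\le d(\rho|_{r_i})\le T(\rho)-\Delta$. Wake-ups are at least
$\alpha$ apart, so one of these logs is not safe. \qed
\end{proof}

\section{Predictability when $2\beta\le\alpha+\eta$}\label{sec-upper}

In this section $2\beta\le\alpha+\eta$ and $\Delta\ge\eta$. Put
$\gamma=\max(\beta-\eta,0)$, so that
\[ \beta-\eta\le\gamma\le\beta \qquad\text{and}\qquad
   \beta+\gamma\le\alpha . \]
A log $v$ is \emph{tight} if it is safe and $d(v)<|v|+\gamma$. On a log
that is not tight, a predictor can either raise the alarm, or sleep for
$\beta$ and overrun the deadline by at most $\eta$. It therefore suffices
never to read a tight log.

\subsection{The Two-Choice Scheduler}
For a log $u$ and a time $t\ge|u|$ let
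\[ \pick(u,t)=\begin{cases}
 t & \text{if no tight extension of $u$ has duration $t$,}\\
 \max(t,d(u)) & \text{otherwise.}\end{cases} \]
The \emph{two-choice scheduler} has $r_0=\pick(u_0,0)$ and
$\nxt(u)=\pick(u,|u|+\beta)$. It wakes up as early as it can, unless this
risks reading a tight log, in which case it waits for the deadline. One
pattern of three logs accounts for every failure of this rule.

\begin{definition}[Obstruction]
An \emph{obstruction} is a log $u$ with two tight extensions $v_1,v_2$,
possibly equal, such that
\[ |v_1|\le|u|+\beta \qquad\text{and}\qquad
   d(u)\le|v_2|\le|v_1|+\beta . \]
\end{definition}

\begin{lemma}\label{lem-nec}
If $A\in\ST(\alpha,\Delta)$, then $d(u_0)\ge0$ and there is no obstruction.
\end{lemma}
\begin{proof}
Fix an $\alpha$-scheduler that is a $\Delta$-predictor. By
Lemma~\ref{lem-nsc}, $d(u_0)\ge r_0\ge0$. Suppose that $(u,v_1,v_2)$ is an
obstruction, and let $r$ be the first wake-up with $r\ge|u|$ along $u$. It
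is either $r_0$ or was chosen on a safe prefix of $u$. So it is a wake-up
along every extension of $u$, and $r\le d(u)$ by Lemma~\ref{lem-nsc} and
the monotonicity of $d$.

No tight extension $v$ of $u$ has $|v|\in[r,r+\beta]$. Indeed $v|_r$ would
be safe and would be read, so that
\[ d(v)\ge d(v|_r)\ge r+\alpha\ge r+\beta+\gamma\ge|v|+\gamma . \]
But if $r\le|v_1|$, then $r\le|v_1|\le|u|+\beta\le r+\beta$. And if
$r>|v_1|$, then $r\le d(u)\le|v_2|\le|v_1|+\beta<r+\beta$. Both cases are
impossible. \qed
\end{proof}

\begin{lemma}\label{lem-suf}
If $d(u_0)\ge0$ and there is no obstruction, then the two-choice scheduler
is a $\beta$-scheduler and a $(\Delta-\eta)$-predictor.
\end{lemma}
\begin{proof}
Let $|u|\le t\le|u|+\beta$. We claim that no tight extension of $u$ has
duration $\pick(u,t)$. This is clear in the first case of the definition.
In the second case there is a tight extension $v_1$ of duration $t$, so
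$d(u)\le d(v_1)<t+\gamma\le t+\beta$. Hence
$d(u)\le\pick(u,t)\le|v_1|+\beta$, and a tight extension of duration
$\pick(u,t)$ would complete an obstruction.

So the scheduler never reads a tight log. If it reads a safe log $u$, then
$|u|+\beta\le|u|+\gamma+\eta\le d(u)+\eta$, and therefore
$\nxt(u)\le d(u)+\eta$. Also $r_0\le d(u_0)$, because $d(u_0)\ge0$. Now
apply Lemma~\ref{lem-nsc} with $\Delta-\eta$ in place of $\Delta$. \qed
\end{proof}

\subsection{Checking for Obstructions}
Each tight log is witnessed by a non-faulty run and a faulty run. By
Lemma~\ref{lem-cell}, one more run witnesses $d(u)\le|v_2|$, even if the
infimum $h(u)$ is not attained. The twin plant of~\cite{CG13} is thus
replaced by five copies of $A$. The details are in
Appendix~\ref{app-pspace}.

\begin{lemma}\label{lem-pspace}
The existence of an obstruction is decidable in PSPACE.
\end{lemma}

\begin{theorem}\label{thm-upper}
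If $2\beta\le\alpha+\eta$, Problem~\ref{prob-gap} can be solved in PSPACE,
even when the parameters are part of the input. Whenever the algorithm
answers ``yes'', the two-choice scheduler witnesses
$A\in\ST(\beta,\Delta-\eta)$.
\end{theorem}
\begin{proof}
Answer ``yes'' iff $f$ cannot occur before time $\Delta$ and there is no
obstruction. The first test is a reachability question. Conclude by
Lemmas~\ref{lem-nec}, \ref{lem-suf} and~\ref{lem-pspace}. \qed
\end{proof}

The scheduler is effective on logs with rational times. The deadline is
given by a minimum-time reachability query, and the test in $\pick$ is an
emptiness query on two copies of $A$.

\section{Undecidability when $2\beta>\alpha+\eta$}\label{sec-lower}

We first build systems that display a possibly incorrect computation, and
that force the predictor to wake up in prescribed windows. Some windows
disappear after an incorrect step. Section~\ref{sec-reals} uses the same
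construction.

\subsection{Pseudo-Computations}
Let $M$ be a counter machine, possibly nondeterministic. It starts with
empty counters, decrements only counters that it has tested to be
non-zero, and never blocks: after halting it repeats a no-op.

A \emph{pseudo-computation} of $M$ is an infinite sequence of
\emph{steps}. It starts with one or more \emph{ruler steps}, which choose
phases $0<z_0<z_1<\cdots<1$, one per step. If the ruler steps end, every
counter receives the phase $z_0$, and the remaining steps follow the
program of $M$ with these conventions:
\begin{itemize}
\item a counter tests as zero iff its phase is $z_0$;
\item an increment replaces the phase $\varphi$ by any $\psi\in(\varphi,1)$;
\item a decrement replaces the phase $\psi$ by any $\varphi\in(0,\psi)$.
\end{itemize}
An increment or decrement is a \emph{lie} if $(\varphi,\psi)$ is not of
the form $(z_k,z_{k+1})$. No other step is a lie. Reading $z_k$ as $k$, a
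lie-free sequence of steps that starts with all counters on the ruler is a
true computation. Conversely, every finite computation can be performed
without a lie on a long enough ruler.

A step is \emph{displayed} in a time unit $(n,n+1)$, $n\in\mathbb N$, by
observable events that name it. They occur at $n+z_k$ for a ruler step, at
$n+\varphi$ and $n+\psi$ for an increment or decrement, and at an arbitrary
time of the unit otherwise. By Section~\ref{sec-phase}, a TA can display
exactly the pseudo-computations of $M$. It stores only $z_0$, the last
ruler phase and the phases of the counters. The log, in contrast, contains
the whole ruler, so a scheduler recognizes every lie.

\subsection{Generators and Windows}
A \emph{generator} is a TA $G$ without $f$ that displays the
pseudo-computations of a machine, and in which every finite run extends to
a time-divergent one. Some transitions are \emph{marked} with a rational
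$\ell\ge0$. Taking such a transition at time $a$ opens the \emph{window}
$\win{a}{a+\ell}$. A mark, and the window it opens, is either \emph{plain}
or \emph{conditional}. Conditional windows never open during a display. A
conditional window is \emph{cancelled} if the last step displayed before
it opens is a lie.

A scheduler \emph{$\eta$-hits} $\win ab$ if it has a wake-up in
$(a,b+\eta]$. It \emph{$\eta$-covers} $G$ if it $\eta$-hits every
uncancelled window along every time-divergent run of $G$.

\begin{lemma}\label{lem-real}
From a generator $G$ and a rational $D\ge0$ one can construct a TA
$A(G,D)$ such that, for all $\beta>0$ and $0\le\eta\le D$,
\[ A(G,D)\in\ST(\beta,D-\eta)\iff
   \text{some $\beta$-scheduler $\eta$-covers $G$.} \]
\end{lemma}
\begin{proof}
The TA runs $G$ together with an unobservable component that never blocks
it. This component may store the phases of two consecutive ruler steps. It
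also keeps a bit. After an increment or decrement, the bit is true iff
$(\varphi,\psi)$ is the stored pair. Initially, and after any other step,
it is true. For a given run of $G$, the bit can thus be made true after a
given step iff that step is not a lie.

When a window $\win ab$ opens, and it is plain or the bit is true, the TA
may leave $G$ at once. It then emits a fresh observable event at time $a$,
and $f$ at time $b+D$.

The safe logs are the logs of $G$. The faulty runs follow $G$ up to the
opening of an uncancelled window $\win ab$, and every such window yields a
faulty run. The log of this run at time $t$ is safe iff $t\le a$. The first
wake-up after $a$ is the same as along any continuation in $G$. It is
early enough iff it is at most $b+D-(D-\eta)=b+\eta$. \qed
\end{proof}

\subsection{The Reduction}
Let $0<\beta\le\alpha$ and $2\beta>\alpha+\eta$. By scaling time we may
assume that $\alpha,\beta,\eta$ are integers with
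\begin{equation}\label{eq-scale}
2\beta\ge\alpha+\eta+3,\qquad\text{and hence}\qquad\beta\ge\eta+3 .
\end{equation}
The generator emits \emph{beats}, each of which announces the time of the
next. A scheduler that wakes up just after a beat can do so forever. One
that wakes up just before a beat misses the announcement, and the system
can then place the next beat just after its next wake-up. Only a lie lets
it escape.

Given a deterministic machine $M$, the generator $G_M$ runs in rounds
$i=0,1,\dots$ Round $i$ starts at $s_i$ and has its beat at $t_i$, where
\[ s_0=0,\qquad t_i=s_i+k_i,\qquad s_{i+1}=t_i+\alpha+1 . \]
\begin{itemize}
\item Each $k_i\in\{0,\dots,\eta+1\}$ is chosen freely. An observable
  event announces $k_0$ at time $0$, and another announces $k_{i+1}$ at
  time $t_i$.
\item Step $j\ge0$ is displayed in $(s_{j\alpha},s_{j\alpha}+1)$.
\item Round $i$ opens the conditional window $J_i=\win{s_i}{t_i+1}$.
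\item If $M$ halts in step $j$, then round $n=(j+1)\alpha$ also opens the
  plain window $F=\win{t_n}{t_n+1}$.
\end{itemize}

\begin{lemma}\label{lem-nohalt}
If $M$ does not halt, some $\alpha$-scheduler $0$-covers $G_M$.
\end{lemma}
\begin{proof}
Until it sees a lie, the scheduler wakes up at the times $s_i+1$. This
hits $J_i$. At that time it knows $k_i$, and hence $s_{i+1}$. If there is
no lie, $F$ never opens and we are done.

Otherwise it sees the first lie, in step $j$, at time $s_i+1$ with
$i=j\alpha$. The windows $J_{i+1},\dots,J_{i+\alpha}$ are cancelled, and
$F$ cannot open before round $i+\alpha$. The scheduler now repeats the
following. At a wake-up $r$, let $t_m$ be the first beat with $t_m\ge r$.
It was announced strictly before $r$.
\begin{itemize}
\item If $t_m-r\ge\alpha-1$, sleep until $t_m+1$ and stop repeating.
\item Otherwise sleep for $\alpha$. As $t_m<r+\alpha$ and
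  $t_{m+1}\ge t_m+\alpha+1$, the index $m$ grows by one and the distance
  $t_m-r$ grows by at least one.
\end{itemize}
Initially $m\le i+1$, and the second case occurs at most $\alpha-1$ times.
So the scheduler reaches a wake-up $t_m+1$ with $m\le i+\alpha$. There it
knows $t_{m+1}$, and it continues with $t_{m+1}+1,t_{m+2}+1,\dots$ These
wake-ups hit $J_m$, all later windows $J_{m'}$, and $F$. Every sleep lasts
at least $\alpha$. \qed
\end{proof}

\begin{lemma}\label{lem-halt}
If $M$ halts, no $\beta$-scheduler $\eta$-covers $G_M$.
\end{lemma}
\begin{proof}
Suppose that one does. Fix a lie-free pseudo-computation that halts, and
the phases at which its steps are displayed. We choose $k_0,k_1,\dots$ so
that for every $i$ there is a wake-up $w_i\in(t_i-1,t_i]$.

The first wake-up $r_0$ does not depend on $k_0$. For $k_0=0$ the scheduler
must wake up in $(0,1+\eta]$, and its second wake-up is at least
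$\beta>1+\eta$. So $r_0\in(0,1+\eta]$. Take $k_0=\lceil r_0\rceil$ and
$w_0=r_0$.

Given $w_i$, let $r$ be the next wake-up. Since $w_i\le t_i$, the time $r$
does not depend on $k_{i+1}$. For $k_{i+1}=0$ the scheduler must wake up in
$I=(s_{i+1},s_{i+1}+1+\eta]$. The time $w_i$ is before $I$.
By~\eqref{eq-scale}, the wake-up that follows $r$ is at least
\[ w_i+2\beta>t_i+\alpha+\eta+2=s_{i+1}+1+\eta , \]
which is after $I$. Hence $r\in I$. Take $k_{i+1}=\lceil r-s_{i+1}\rceil$
and $w_{i+1}=r$.

In the round $n$ where $F$ opens we have $w_n\le t_n$, and the next
wake-up is later than $t_n-1+\beta>t_n+1+\eta$. So $F$ is not $\eta$-hit.
\qed
\end{proof}

\begin{theorem}\label{thm-lower}
For all rationals $0<\beta\le\alpha$ and $\eta\ge0$ with
$2\beta>\alpha+\eta$, no algorithm solves Problem~\ref{prob-gap}.
\end{theorem}
\begin{proof}
Take any rational $\Delta\ge\eta$ and $A=A(G_M,\Delta)$. By
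Lemmas~\ref{lem-real}, \ref{lem-nohalt} and~\ref{lem-halt}, we have
$A\in\ST(\alpha,\Delta)$ if $M$ does not halt, and
$A\notin\ST(\beta,\Delta-\eta)$ if it does. \qed
\end{proof}

\begin{corollary}
For $\eta=0$, Problem~\ref{prob-gap} is solvable iff $\beta\le\alpha/2$.
For $\beta=\alpha$, it is solvable iff $\eta\ge\alpha$, which is the loss
already guaranteed by periodic sampling.
\end{corollary}

The automata $A(G_M,\Delta)$ take a bounded number of transitions per time
unit, so the theorem does not rely on bursts of events.

\subsection{The Exact Problem}
The next lemma is proved in Appendix~\ref{app-re}. It holds because, up to
warps, a scheduler facing a finite deadline has only finitely many choices.

\begin{lemma}\label{lem-re}
The negative instances of Problem~\ref{prob-exact} are recursively
enumerable.
\end{lemma}

\begin{theorem}
Problem~\ref{prob-exact} is co-r.e.-complete.
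\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem-re} with the reduction above for $\beta=\alpha$ and
$\eta=0$. \qed
\end{proof}

\section{The Optimal Anticipation Delay}\label{sec-reals}

For $A\in\ST(\alpha,0)$ let
$\Delta_\alpha(A)=\sup\{\Delta\mid A\in\ST(\alpha,\Delta)\}$. A real is
\emph{upper semicomputable} if the set of rationals strictly above it is
r.e. We show that every such real $x>0$ equals $\Delta_1(A)$ for some $A$.

Choose a rational $D$ with $\lambda=D-x\in(\frac12,1)$. The set
\[ W=\{(p,q)\in\mathbb N^2\mid q>0,\ \tfrac12<p/q<\lambda\} \]
is r.e. We build a generator that a $1$-scheduler can $\eta$-cover for
$\eta>\lambda$ but not for $\eta<\lambda$. It has two moves, \pull{} and
\push, which can change the lateness of the scheduler by $1-\eta$ and by
$1-2\eta$. It mixes them as in the classical coding of a rotation by a
balanced word~\cite[Ch.~2]{Lot02}, in a proportion for which they cancel
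when $\eta=p/q$. Between any two moves it must prove again that
$(p,q)\in W$.

\subsection{The Generator}
The machine has counters $p,q,e$, some scratch counters, and two no-ops
\pull{} and \push. These no-ops cut a pseudo-computation into
\emph{blocks}. The first block contains the ruler, loads arbitrary values
into $p$ and $q$, leaves $e=0$ and ends with \push. Every later block does
the following.
\begin{enumerate}
\item It increments and decrements each counter once, and then clears the
  scratch counters.
\item It checks that $(p,q)\in W$, that $e<p$, and that the previous block
  ended with \pull{} iff $e\ge q-p$. It restores $p,q,e$ afterwards. If a
  condition is false, it runs forever.
\item If $e+q-p<p$, it adds $q-p$ to $e$ and ends with \pull. Otherwise it
  adds $q-2p$ to $e$ and ends with \push.
\end{enumerate}
After \pull{} we have $q-p\le e<p$, and after \push{} we have
$0\le e<q-p<p$. So a true computation with $(p,q)\in W$ completes
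infinitely many blocks.

The generator $G$ gives each step a \emph{bar} of ten \emph{anchors}
$a,a+1,\dots,a+9$. The first bar has $a=0$. Every anchor $t$ opens the
window $\win tt$, which is conditional for $t=a+4$ and plain otherwise.
The step is displayed in $(\lceil a\rceil,\lceil a\rceil+1)$, hence before
$a+2$. With $b=a+9$, the next bar starts at
\[ b+g\ \text{ after \pull},\qquad b+g+1+g'\ \text{ after \push},\qquad
   b+1\ \text{ otherwise}. \]
A \push{} also opens the plain \emph{extra} window $\win{b+g}{b+g+1}$.
The reals $g,g'\in[\frac12,1]$ are chosen freely in each bar, by emitting
observable events at $a+2+g$ and $a+2+g+g'$. The times $b+g$ and
$b+g+1+g'$ come $7$ and $8$ time units after these events, so $G$ is a TA.

\subsection{Covering the Generator}
\begin{lemma}\label{lem-below}
If $\eta<\lambda$, no $1$-scheduler $\eta$-covers $G$.
\end{lemma}
\begin{proof}
We may assume $\eta\ge\frac12$. Choose $(p,q)\in W$ with
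$\mu=p/q-\eta>0$. Consider a run that completes $N$ blocks with these
values and without a lie, and that always takes $g=g'=\eta$. The intervals
in which a covering scheduler must wake up are then pairwise disjoint, so
each needs its own wake-up.

Let $y\in(0,\eta]$ be the delay from an anchor to the first wake-up after
it. It does not decrease between anchors at distance $1$. Across a \pull{}
it changes by at least $1-\eta=(q-p)/q+\mu$. Across a \push{} two sleeps
are needed, so it changes by at least $2-(1+2\eta)=(q-2p)/q+2\mu$. Hence
$y-e/q$, evaluated at the start of each block after the first, grows by at
least $\mu$ per block. It lies in $(-1,1)$, which is impossible for large
$N$. \qed
\end{proof}

\begin{lemma}\label{lem-above}
If $\lambda<\eta<1$, some $1$-scheduler $\eta$-covers $G$.
\end{lemma}
\begin{proof}
Let $\xi=\eta-\lambda$. The scheduler keeps a \emph{debt} $y\ge0$,
initially $0$, and serves the anchor $t$ by waking up at $t+\xi+y$. This
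$\eta$-hits $\win tt$ as long as $y\le\lambda$. We describe the scheduler
under this assumption and then show that it is preserved.

Within a bar the debt is constant, unless the step is a lie. In that case
the scheduler skips the cancelled anchor $a+4$ and resumes at $a+5$ with
debt $0$. When it serves $a+8$ it knows $g$ and $g'$. After an ordinary
step it keeps its debt. Otherwise it enters the next bar with a debt $y'$
as follows.
\begin{itemize}
\item \pull, $g\ge\lambda$: serve $b$, and put $y'=y+1-g$.
\item \pull, $g<\lambda$: one wake-up at $b+\xi+\max(y,g)$ hits the
  windows of both $b$ and $b+g$. Put $y'=\max(y-g,0)$.
\item \push, $g<\lambda$: one wake-up at $b+\xi+\max(y,g)$ hits the window
  of $b$ and the extra window. Put $y'=0$.
\item \push, $g\ge\lambda>g'$: serve $b$, and put $y'=0$. The first
  wake-up of the next bar also hits the extra window.
\item \push, $g,g'\ge\lambda$: serve $b$, hit the extra window one time
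  unit later, and put $y'=\max(y+1-g-g',0)$.
\end{itemize}
Every sleep lasts at least $1$; in the third and fourth cases this uses
$g+g'\ge1$. In all cases,
\begin{equation}\label{eq-debt}
y'\le y+1-\lambda\ \text{ for \pull},\qquad
y'\le\max(y+1-2\lambda,0)\ \text{ for \push}.
\end{equation}

The debt can grow only at the end of a block. Call a completed block
\emph{honest} if it is not the first and contains no lie. In any other
completed block, the debt is $0$ just before the final move. After that
move it is at most $1-\lambda<\lambda$ for \pull, and $0$ for \push.

In an honest block, item~1 ensures that all counters start on the ruler.
The block is therefore a true computation from some values $(p,q,e)$ that
pass the checks, and it leads to $(p,q,e')$ with $0\le e'<p$. We show by
induction that the debt is at most $e/q$ at its start and at most $e'/q$
after its end.

For the start, suppose first that the previous block is honest. Then the
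induction hypothesis gives the bound. If it is not honest, the debt is $0$
after \push, and after \pull{} it is at most $1-\lambda<(q-p)/q\le e/q$ by
item~2. The bound for the end follows from~\eqref{eq-debt}, since
$1-\lambda<(q-p)/q$ and $1-2\lambda<(q-2p)/q$. As $e'/q<p/q<\lambda$, the
debt never exceeds $\lambda$. \qed
\end{proof}

\begin{theorem}\label{thm-reals}
Let $\alpha>0$ be rational. A positive real equals $\Delta_\alpha(A)$ for
some TA $A$ with rational constants iff it is upper semicomputable.
\end{theorem}
\begin{proof}
{\it Only If.} A rational $c$ exceeds $\Delta_\alpha(A)$ iff
$A\notin\ST(\alpha,c')$ for some rational $c'\in[0,c)$. This condition is
r.e.\ by Lemma~\ref{lem-re}.

\noindent{\it If.} By scaling, assume $\alpha=1$. Since $\lambda<D$,
Lemmas~\ref{lem-real}, \ref{lem-below} and~\ref{lem-above} give
$\Delta_1(A(G,D))=D-\lambda=x$. \qed
\end{proof}

\section{Conclusion and Future Work}
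Letting a predictor choose when to read its log gains at most $\alpha$
time units of anticipation, yet it makes the optimum uncomputable. The line
$2\beta=\alpha+\eta$ gives the exact price, in speed and anticipation, of
returning to a PSPACE problem. We leave three questions open:
\begin{itemize}
\item our lower bounds store several phases at once; is the exact problem
  decidable for TA with one clock?
\item they also need exact time-stamps; what is the complexity when the
  log is stamped by a digital clock?
\item is there a similar threshold when every wake-up is subject to a
  bounded jitter?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem-pspace}}\label{app-pspace}
\begin{proof}
Scale time so that $\beta,\gamma,\Delta$ and the constants of $A$ are
integers. The input grows polynomially. Write $s=|u|$ and $s_j=|v_j|$. By
the definition of tightness and Lemma~\ref{lem-cell}, an obstruction exists
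iff there are times with $s\le s_1\le s+\beta$ and $s\le s_2\le s_1+\beta$,
faulty runs $\rho_0,\rho_1,\rho_2$, and non-faulty runs $\rho'_1,\rho'_2$
such that:
\begin{enumerate}
\item the five runs have the same log $u$ at time $s$;
\item $\rho_j$ and $\rho'_j$ have the same log at time $s_j$, for $j=1,2$;
\item $s_j\le T(\rho_j)<s_j+\gamma+\Delta$, for $j=1,2$;
\item $s\le T(\rho_0)$ and $(s_2+\Delta,T(\rho_0)]\cap K(u)=\varnothing$.
\end{enumerate}
Run five copies of $A$ with a supervisor. The copies for $\rho'_1,\rho'_2$
have no $f$-transitions. The other three move to an idle location at their
first $f$. The supervisor guesses $s,s_1,s_2$ as time passes, and starts a
clock at each of them. It synchronizes all copies on observable events
until $s$, and the $j$th pair until $s_j$. Its clocks check the
inequalities between $s,s_1,s_2$ and the fault times.

It remains to check the second part of item~4. It holds if
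$T(\rho_0)\le s_2+\Delta$. Otherwise, as $\mathbb Z\subseteq K(u)$, it says
that $s_2+\Delta$ and $T(\rho_0)$ lie in one interval $[n,n+1)$, with
phases $\varphi<\psi$, and that neither $s$ nor any time-stamp of $u$ has
its phase in $(\varphi,\psi]$. The supervisor guesses which alternative
holds. For the second, it guesses $\varphi$ and $\psi$ by starting two
phase clocks during the first time unit. The current phase exceeds
$\varphi$ iff the clock of $\varphi$ has been reset in the current time
unit and is positive, and likewise for $\psi$. This test is valid in the
first time unit too. The supervisor uses it at $s$ and at each event of
$u$. It also checks that $s_2+\Delta$ has phase $\varphi$, and that
$T(\rho_0)$ is the next time with phase $\psi$.

An obstruction exists iff this network has a time-divergent run on which
all checks succeed and the three faults occur. Its locations and regions
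have descriptions of polynomial size. So the emptiness test
of~\cite{AD94}, run on the fly, uses polynomial space. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem-re}}\label{app-re}
\begin{proof}
Scale time so that $\alpha$, $\Delta$ and the constants of $A$ are
integers. If $d(u)<\infty$, let $I(u)=[\,|u|+\alpha,d(u)]$. By
Lemma~\ref{lem-cell}, this interval is a finite, possibly empty, union of
cells of $u$. Let $\Lose_0=\varnothing$. Let $\Lose_{n+1}$ be the set of
safe logs $u$ with $d(u)<\infty$ such that every $t\in I(u)$ is the
duration of an extension of $u$ in $\Lose_n$. These sets increase with $n$
and are invariant under warps. Let $\Lose$ be their union.

If one time in a cell of $u$ is the duration of an extension in $\Lose_n$,
then every time in that cell is. Since $I(u)$ has finitely many cells, we
obtain:
\begin{itemize}
\item[$(*)$] if $u$ is safe, $d(u)<\infty$ and $u\notin\Lose$, then some
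  $t\in I(u)$ is the duration of no extension of $u$ in $\Lose$.
\end{itemize}
If $d(u_0)=\infty$ there is no faulty run, and the instance is positive.
Assume $d(u_0)<\infty$. We claim that $A\notin\ST(\alpha,\Delta)$ iff every
$t\in[0,d(u_0)]$ is the duration of a log in $\Lose$.

\noindent{\it If.} By Lemma~\ref{lem-nsc}, a $\Delta$-predictor that reads
a log in $\Lose_{n+1}$ also reads one in $\Lose_n$. Hence it reads no log
in $\Lose$. But it has $r_0\in[0,d(u_0)]$ and reads every log of duration
$r_0$.

\noindent{\it Only If.} Suppose that some $r_0\in[0,d(u_0)]$ is the
duration of no log in $\Lose$. Define $\nxt(u)$ by $(*)$ where it applies,
and as $|u|+\alpha$ elsewhere. A log that is unsafe or has an infinite
deadline has no extension in $\Lose$. So this scheduler never reads a log
in $\Lose$, and it satisfies the condition of Lemma~\ref{lem-nsc}.

Finally, call a log rational if its duration and time-stamps are rational.
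Any extension of a rational log $u$ can be made rational by a warp that
fixes $K(u)$ pointwise. The condition of the claim therefore holds iff it
is witnessed by a finite forest of safe rational logs with finite
deadlines. The forest has one root with duration in each cell of $u_0$
contained in $[0,d(u_0)]$. Each node $u$ has, for each cell of $u$
contained in $I(u)$, one child that extends $u$ and has its duration in
that cell. For a rational log, safety is decidable~\cite{AD94} and the
horizon is computable~\cite{CY92}, by taking the product of $A$ with the
log. Such forests can thus be enumerated and checked. \qed
\end{proof}

\end{document}
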